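\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\renewcommand{\theenumi}{\Alph{enumi}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Mb}{\mathbb M}
\newcommand{\tp}{^{\top}}
\newcommand{\xb}{\mathbf x}
\newcommand{\yb}{\mathbf y}
\newcommand{\vb}{\mathbf v}
\newcommand{\wb}{\mathbf w}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cY}{\mathcal Y}
\newcommand{\sE}{\mathsf E}
\newcommand{\sT}{\mathsf T}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}
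\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Sample Size Limits for Coordinate-Free Factor Estimation\\ in Gaussian Dynamic Generalized Factor Analysis Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kalman filter of a known Dynamic Generalized Factor Analysis model is consistent and leaves an idiosyncratic residual. We ask how far this extends to identified models. We consider Gaussian models with white noise, $N$ outputs and $T$ samples, and estimators of order at most $\min(N,T)/2$ that do not depend on the basis of the output space, such as canonical correlation subspace methods. When the state matrix and the state noise covariance are nonsingular, consistency is attainable if and only if $N/T\to0$. An idiosyncratic sample residual is then attainable if and only if $N\|C_N\|^2=O(T)$, where $C_N$ is the loading matrix. For pervasive factors this means order $N^2$ samples, while order $N$ suffices for principal components. Without the two nonsingularity assumptions, we find the exact ratio $N/T$ above which all such estimators of bounded order are asymptotically orthogonal to the factor, however strong it is.
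\end{abstract}

\noindent\emph{Key words:} Generalized Factor Analysis, subspace identification, canonical correlations, Kalman filtering, lower bounds.

\section{Introduction}

Generalized Factor Analysis describes a large array of observations by a few common factors plus \emph{idiosyncratic} noise, that is, noise whose covariance stays bounded as the array grows. The static theory goes back to \citet{CR83} and the dynamic theory to \citet{FL01}. When the factors follow a finite-dimensional linear system, they can be extracted by Kalman recursions \citep{DGR11}. It is then natural to obtain the system itself by subspace identification \citep{KM09}, whose classical form rests on the canonical correlations between past and future outputs \citep{A75,L83,LP15}.

\citet{PFFZ22} compared the Kalman predictor and the Kalman filter of a known Dynamic Generalized Factor Analysis (DGFA) model as the number $N$ of outputs grows. The predictor is inconsistent and its innovation is not idiosyncratic. The filter is consistent and its residual is idiosyncratic. They concluded that subspace methods, being built on the predictor, may miss the factor structure, and suggested building them on the filter instead.

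This paper determines how far that suggestion can be carried. Canonical correlation methods return the same state sequence whatever basis is used for the outputs, and passing from the predictor to the filter preserves this property. Idiosyncrasy, on the other hand, does depend on the basis. We show that this mismatch has a large cost in sample size, which no coordinate-free algorithm can avoid.

The closest earlier results concern canonical correlations between two data sets, mostly with independent samples. \citet{W80} and \citet{BHPZ19} describe the sample correlations in high dimension, and \citet{BG23} compute the error of the sample canonical variables above their detection threshold. \citet{JO20} study invariant tests below the threshold, and \citet{ML20} give minimax rates of order dimension over sample size. Here past and future are shifts of a single record, and the bounds must hold for every invariant function of that record. For input-output systems, \citet{ZTL24} prove that a sample size linear in the output dimension is necessary and, up to logarithms, sufficient for unrestricted estimators. We are not aware of earlier lower bounds for invariant estimation of dynamic factors.

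Our proofs reduce the problem to finding a planted subspace inside a random subspace. \citet{MW21} study that problem for a vector distinguished by its non-Gaussian entries; here the planted vectors are Gaussian and are distinguished only by serial correlation. We use the conditioned second moment method of \citet{PWBM16} and \citet{BMVVX18}. Our matching estimator is an eigenvector on a space of matrices, an idea also used for multi-view and multi-index models \citep{DHL26,YSL26,KMP26}.

\subsection{Contributions of the paper}

We take the model class of \citet{PFFZ22}, with Gaussian noises, and a record of length $T$. Let $A$ be the state matrix, $Q$ the state noise covariance and $C_N$ the loading matrix. An estimator is called \emph{invariant} if it does not depend on the basis of the output space. There are two main results.
\begin{enumerate}
\item Let $Q>0$. An invariant estimator of order at most $\min(N,T)/2$ can be consistent only if $N/T\to0$, and its sample residual can be idiosyncratic only if $N\|C_N\|^2=O(T)$ (Theorem~\ref{th:lower}). If $A$ is nonsingular, a canonical correlation estimator that uses the present output attains both limits (Theorem~\ref{th:upper}).
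\item For every stable reachable pair $(A,Q)$ there is an explicit $c_*\in[0,1)$, independent of the loadings and of the output noise, with the following properties. If $N/T\to c>c_*$, every invariant estimator of bounded order is asymptotically orthogonal to the factor (Theorem~\ref{th:none}). If $N/T\to c\in(0,c_*)$, an invariant estimator designed from $(A,Q)$ and $c$ remains correlated with it (Theorem~\ref{th:some}). For one factor with pole $a$, $c_*=2a^2/(1+a^2)$.
\end{enumerate}
The lower bounds hold at each individual model, with probability tending to one. They allow nonlinear and noncausal estimators.

\medskip
\noindent\emph{Notations:} The symbols $|\cdot|$ and $\langle\cdot,\cdot\rangle$ denote the Frobenius norm and inner product. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for the Schatten norm, and $s_1\ge s_2\ge\cdots$ for singular values. The orthogonal projector onto a subspace $F$ is $P_F$, and $P_F^\perp=I-P_F$. For a matrix $U$ with column space $\col U$, $P_U$ means $P_{\col U}$. A frame is a matrix with orthonormal columns. ``Uniform'' refers to the orthogonally invariant law. Limits are taken as $N\to\infty$ with $T=T_N\to\infty$, and ``w.h.p.'' means with probability tending to one.

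\section{Review of state-space DGFA models}

The first $N$ outputs obey
\begin{equation}\label{model}
\xb(t+1)=A\xb(t)+\vb(t),\qquad \yb_N(t)=C_N\xb(t)+\wb_N(t),
\end{equation}
where the state has fixed dimension $n$. The following assumptions are in force throughout.
\begin{enumerate}
\item The noises $\vb$ and $\wb_N$ are independent, zero-mean, white and Gaussian, with covariances $Q$ and $R_N$.
\item $A$ is asymptotically stable, $(A,Q)$ is reachable, and $\xb$ is stationary.
\item The loadings are strongly linearly independent: $s_n(C_N)\to\infty$.
\item The output noise is idiosyncratic: $0<R_N\le\alpha I$, with $\alpha$ independent of $N$.
\end{enumerate}
Only Gaussianity has been added to the assumptions of \citet{PFFZ22}. By reachability we may choose the state basis so that $\E[\xb(t)\xb(t)\tp]=I$, and we do so. Stacking the samples $t=1,\dots,T$ as rows gives
\[
Y=XC_N\tp+W,\qquad Y\in\R^{T\times N},\quad X\in\Mb:=\R^{T\times n}.
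\]
The two properties of the Kalman filter have the following sample versions.

\begin{definition}
An \emph{estimator of order $k$} is a measurable, possibly randomized, map $Y\mapsto\hat X\in\R^{T\times k}$. Put $F=\col\hat X$. The estimator is \emph{consistent} if $\|P_F^\perp X\|/\sqrt T\to0$ in probability. Given also estimated loadings $\hat C\in\R^{N\times k}$, its residual covariance is
\[
\hat R_N=T^{-1}(Y-\hat X\hat C\tp)\tp(Y-\hat X\hat C\tp).
\]
The residual is \emph{idiosyncratic} if $\|\hat R_N\|$ is bounded in probability.
\end{definition}

The matrix $\hat R_N$ is the output noise covariance that a regression-based identification algorithm reports. With least squares loadings, the residual is $P_F^\perp Y$.

\begin{example}[Principal components]\label{ex:pca}
If $F$ is spanned by $n$ leading left singular vectors of a matrix $M$, and $M_0$ has rank at most $n$, then
\begin{equation}\label{trunc}
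\|P_F^\perp M\|=s_{n+1}(M)\le\|M-M_0\|,\qquad \|P_F^\perp M_0\|\le2\|M-M_0\|.
\end{equation}
Take $M=Y$ and $M_0=XC_N\tp$, and recall that $\|W\|=O_P(\sqrt T+\sqrt N)$. We recover the familiar fact that principal components are consistent, with an idiosyncratic residual, whenever $N=O(T)$.
\end{example}

\section{Invariant estimators}

\begin{definition}
An estimator is \emph{invariant} if $F(YG)=F(Y)$ for every nonsingular $N\times N$ matrix $G$, for each value of the randomization.
\end{definition}

Equivalently, $F$ depends on the data only through $V:=\col Y\subset\R^T$. The map from $V$ to $F$ is otherwise arbitrary, and may be designed with knowledge of the true model.

\begin{example}[Canonical correlation methods]
The sample past and future spaces are sums of shifted copies of $V$, restricted to a time window. Their canonical variables are the principal vectors of these two spaces, so the resulting state sequence, extended by zero, is invariant. This holds for all horizons, and whether the present is assigned to the past or to the future. Gaussian maximum likelihood with unrestricted loadings and noise covariance, followed by a predictor, filter or smoother, is also invariant whenever the maximizer is unique up to the state basis. Principal components, likelihoods with diagonal noise covariance, and subspace methods with identity weights are not invariant.
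\end{example}

To describe $V$, take $N$ so large that $C_N$ has rank $n$, and put
\[
J=C_N\tp R_N^{-1}C_N,\quad D=(I+J^{-1})^{-1/2},\quad W_0=WR_N^{-1}C_NJ^{-1},\quad W_1=W-W_0C_N\tp.
\]
Then $\|J^{-1}\|\le\alpha/s_n(C_N)^2\to0$. The rows of $W_0$ are independent with covariance $J^{-1}$, and those of $W_1$ are independent with covariance $R_N-C_NJ^{-1}C_N\tp\le\alpha I$. With $Z:=(X+W_0)D$ we have
\begin{equation}\label{split}
Y=ZD^{-1}C_N\tp+W_1,\qquad X=ZD^{-1}-W_0 .
\end{equation}
Since $n$ is fixed, the law of large numbers gives, w.h.p.,
\begin{equation}\label{noise}
\|W_0\|\le 2\sqrt{\alpha T}/s_n(C_N),\qquad \|W_1P_{C_N}\|\le2\sqrt{\alpha T}.
\end{equation}
Choose $G_2\in\R^{N\times(N-n)}$ with $C_N\tp G_2=0$ and $G_2\tp R_NG_2=I$. The matrix $G=[R_N^{-1}C_NJ^{-1}D,\ G_2]$ transforms the output covariance into the identity, so it is nonsingular. Moreover
\begin{equation}\label{canon}
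YG=[Z,\ \Xi],
\end{equation}
where $\Xi$ has independent standard Gaussian entries and is independent of $Z$.

The rows of $Z$ form a stationary sequence with variance $I$ and covariance $DA^jD$ at lag $j\ge1$. Let $\Sigma_x$ and $\Sigma_N$ be the covariances of $X$ and $Z$, as operators on $\Mb$. The spectral density of $\xb$ is bounded, and it is bounded away from zero if $Q>0$. Since $D^2+DJ^{-1}D=I$, there is $\beta\ge1$, depending only on $(A,Q)$, such that
\begin{equation}\label{beta}
\Sigma_x\le\beta I,\qquad 0<\Sigma_N\le\beta I,\qquad\text{and}\quad \Sigma_N\ge\beta^{-1}I\ \text{ if }Q>0.
\end{equation}
This leads to the following problem, which we shall need for other covariances as well.

\begin{definition}
A sequence of covariances $\Sigma$ on $\Mb$ is \emph{admissible} if $0<\Sigma\le\beta I$ for a fixed $\beta$, and $Z\sim\mathcal N(0,\Sigma)$ satisfies $\E[Z\tp Z]=TI$. For $n\le d\le T$, the \emph{$(\Sigma,d)$-model} consists of such a $Z$ and the observation $V=\col Z+V_0$, where $V_0$ is an independent uniform subspace of dimension $d-n$. We write $V^n=\{U\in\Mb:\col U\subset V\}$.
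\end{definition}

By \eqref{canon}, an invariant estimator observes exactly the $(\Sigma_N,\min(N,T))$-model. For admissible $\Sigma$ and any deterministic operator $\cD$ on $\Mb$, the variance formula for Gaussian quadratic forms gives
\begin{equation}\label{var}
\Var\langle Z,\cD Z\rangle\le2n\beta^2\|\cD\|^2T,\qquad\text{in particular}\quad Z\tp Z/T=I+O_P(T^{-1/2}).
\end{equation}

\begin{lemma}\label{lem:post}
In the $(\Sigma,d)$-model, the conditional law $p$ of $Z$ given $V$ has a density on $V^n$ proportional to $e^f$, where
\[
f(U)=-\tfrac12\langle U,\Sigma^{-1}U\rangle+\tfrac{T-d}{2}\log\det(U\tp U).
\]
\end{lemma}

\begin{proof}
First let $\Sigma=I$, and write $Z=OS^{1/2}$ with $S=Z\tp Z$. Then $S$ is Wishart with $T$ degrees of freedom and is independent of $(O,V)$. Compare this with the experiment in which $V$ is uniform and $Z$ is standard Gaussian in $V^n$. There $S$ is again independent of $(O,V)$, but has $d$ degrees of freedom. In both cases $(O,V)$ has the unique orthogonally invariant law on pairs with $\col O\subset V$. The ratio of the two Wishart densities is proportional to $(\det S)^{(T-d)/2}$, which proves the claim for $\Sigma=I$. Changing $I$ to $\Sigma$ multiplies the joint law by a constant times $\exp\{-\frac12\langle Z,(\Sigma^{-1}-I)Z\rangle\}$.
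\end{proof}

The next lemma compares the conditional probability of a set with that of its translates.

\begin{lemma}\label{lem:shift}
Let $\sE\subset V^n$ be measurable, let $\Delta\in V^n$ and $h\in\R$, and write $U_t=U+t\Delta$. Suppose that, for all $U\in\sE$ and $|t|\le1$, the matrix $U_t$ has rank $n$ and
\begin{equation}\label{hess}
-\langle\Delta,\Sigma^{-1}\Delta\rangle+(T-d)\left(\frac{|\Delta|^2}{\|U_t\|^2}-\frac{2|P_{U_t}\Delta|^2}{s_n(U_t)^2}\right)\ge h.
\end{equation}
Then $p(\sE)\le\frac12e^{-h/2}\,[\,p(\sE+\Delta)+p(\sE-\Delta)\,]$.
\end{lemma}

\begin{proof}
With $S=U_t\tp U_t$,
\[
\frac{d^2}{dt^2}\log\det S=2\tr(S^{-1}\Delta\tp\Delta)-\big|S^{-1/2}(U_t\tp\Delta+\Delta\tp U_t)S^{-1/2}\big|^2 .
\]
Since $|S^{-1/2}U_t\tp\Delta|=|P_{U_t}\Delta|$, the left side of \eqref{hess} is a lower bound for the second derivative of $f(U_t)$. Hence $f(U+\Delta)+f(U-\Delta)\ge2f(U)+h$. By convexity of the exponential, $e^{f(U)}\le\frac12e^{-h/2}(e^{f(U+\Delta)}+e^{f(U-\Delta)})$. Integrate over $\sE$.
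\end{proof}

\section{Long records: consistency and idiosyncratic residuals}

When $Q>0$, the log-density in Lemma~\ref{lem:post} has bounded curvature at typical points, however large the loadings are. So each of the $N$ dimensions of $V$ should leave an uncertainty of order one in $Z$. The loadings then amplify this uncertainty in the residual. The following theorem makes this precise.

\begin{theorem}\label{th:lower}
Assume (A)--(D) and $Q>0$, and put $m=\min(N,T)$. There is $\epsilon>0$, depending only on $(A,Q)$, such that every invariant estimator of order at most $m/2$ satisfies, w.h.p.,
\begin{align}
\frac{s_n(P_F^\perp X)}{\sqrt T}&\ge\sqrt{\frac{\epsilon m}{T}}-\frac{2\sqrt\alpha}{s_n(C_N)},\label{low1}\\
s_j(\hat R_N)^{1/2}&\ge\sqrt{\frac{\epsilon m}{T}}\;s_j(C_N)-2\sqrt\alpha\qquad\text{for all $\hat C$ and }j=1,\dots,n.\label{low2}
\end{align}
In particular, consistency requires $N/T\to0$, and an idiosyncratic residual requires $N\|C_N\|^2=O(T)$.
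\end{theorem}

\begin{proof}
We first show that
\begin{equation}\label{key}
s_n(P_F^\perp Z)^2>\epsilon m\qquad\text{w.h.p.}
\end{equation}
Work in the $(\Sigma_N,m)$-model and condition on $V$ and on the randomization, so that $F$ is fixed. Replacing $F$ by $P_VF$ does not increase its distance from any point of $V$. In proving \eqref{key} we may therefore assume $F\subset V$. By \eqref{var} it suffices to bound $p(\sE)$, where
\[
\sE=\{U\in V^n:\ s_n(P_F^\perp U)^2\le\epsilon m,\ \ s_n(U)\ge\tfrac34\sqrt T\}.
\]

Let $\Delta$ be centered Gaussian in $V^n$ with covariance $I/(32n)$. With probability at least $1/2$ we have $|\Delta|^2\le m/16$. For such a $\Delta$, $s_n(U_t)\ge\sqrt T/2$ for all $U\in\sE$ and $|t|\le1$. By \eqref{beta}, inequality \eqref{hess} then holds with $h=-(\beta+8)m/16$. Averaging Lemma~\ref{lem:shift} over these $\Delta$ and using Fubini's theorem gives
\begin{equation}\label{avg}
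p(\sE)\le2e^{(\beta+8)m/32}\sup_{U\in V^n}\Prob(U+\Delta\in\sE).
\end{equation}

If $U+\Delta\in\sE$, some column of $U+\Delta$ lies within $\sqrt{n\epsilon m}$ of the span of $F$ and the other columns. Given the other columns, this distance is the norm of a Gaussian vector $g$ with arbitrary mean and covariance $I/(32n)$. Its dimension is at least $m/2-n$, which exceeds $m/3$ for large $m$. For $\theta=1/(n\epsilon)$,
\[
\Prob(|g|^2\le n\epsilon m)\le e^m\,\E e^{-\theta|g|^2}\le e^m\Big(1+\frac{\theta}{16n}\Big)^{-m/6}\le e^m(16n^2\epsilon)^{m/6}.
\]
Sum over the $n$ columns and insert the result in \eqref{avg}. For $\epsilon$ small, depending only on $n$ and $\beta$, we get $p(\sE)\le2ne^{-m}$. This proves \eqref{key}.

Since $D^{-1}\ge I$, inequality \eqref{low1} follows from \eqref{split}, \eqref{noise} and \eqref{key}. For every $\hat C$ we also have
\[
s_j(Y-\hat X\hat C\tp)\ge s_j(P_F^\perp YP_{C_N})\ge s_n(P_F^\perp Z)\,s_j(C_N)-\|W_1P_{C_N}\|,
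\]
which gives \eqref{low2}. Finally, consistency forces $m/T\to0$, and an idiosyncratic residual forces $m\|C_N\|^2=O(T)$. In either case $m=N$ eventually, because $\|C_N\|\to\infty$.
\end{proof}

\begin{remark}
If the residual is computed only on a time window, add to $F$ the coordinate vectors of the discarded instants. The theorem applies as long as the order plus the number of discarded samples is at most $m/2$.
\end{remark}

We now show that the bounds are attained by following the suggestion of \citet{PFFZ22}, that is, by letting the state estimate use the present output. Let $L$ be the $T\times T$ delay matrix, so that $(Lu)_1=0$ and $(Lu)_t=u_{t-1}$. Take for $\hat X$ the $n$ leading left singular vectors of $P_VLP_V$. Up to end effects, these are the most predictable combinations of the present outputs, in the sense of \citet{BT77}. This estimator is invariant and uses no knowledge of the model except $n$.

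\begin{theorem}\label{th:upper}
Assume (A)--(D), $\det A\ne0$ and $N/T\to0$. The estimator just defined, with least squares loadings, satisfies
\[
\frac{\|P_F^\perp X\|^2}{T}=O_P\Big(\frac NT+\frac1{s_n(C_N)^2}\Big),\qquad
\|\hat R_N\|=O_P\Big(1+\frac{N\|C_N\|^2}{T}\Big).
\]
\end{theorem}

\begin{proof}
Put $\bar Y=[Z,\Xi]$ and $S_j=\bar Y\tp L^j\bar Y/T$ for $j=0,1$. For unit vectors $a$ and $b$, the variable $Ta\tp S_jb$ is a quadratic form of bounded operator norm in at most $2T$ independent standard Gaussians. By Bernstein's inequality, $a\tp S_jb$ deviates from its mean by more than $u$ with probability at most $2\exp\{-c_1T\min(u,u^2)\}$, where $c_1>0$ depends only on $\beta$. Take a union bound over two $1/4$-nets of the unit sphere, each with at most $9^N$ points \citep[Chapters 2 and 4]{V18}. Whenever $N\le T$, this gives w.h.p.
\begin{equation}\label{moments}
\|S_0-I\|+\|S_1-\diag(DAD,0)\|\le c_2\sqrt{N/T},
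\end{equation}
with $c_2$ depending only on $\beta$. Consequently, in operator norm,
\[
P_VLP_V=T^{-1}\bar YS_0^{-1}S_1S_0^{-1}\bar Y\tp=T^{-1}Z\,DAD\,Z\tp+O_P(\sqrt{N/T}).
\]
Now $DAD\to A$, which is nonsingular, and $Z\tp Z/T\to I$. Hence \eqref{trunc} yields $\|P_F^\perp Z\|=O_P(\sqrt N)$. Both claims follow from \eqref{split}, \eqref{noise} and $\|W_1\|=O_P(\sqrt T)$.
\end{proof}

\begin{corollary}\label{cor}
Assume (A)--(D), $Q>0$ and $\det A\neq0$. Among invariant estimators of order at most $\min(N,T)/2$, a consistent one exists if and only if $N/T\to0$. One with an idiosyncratic residual exists if and only if $N\|C_N\|^2=O(T)$.
\end{corollary}

\begin{remark}
Suppose in addition that the factors are pervasive, meaning that all eigenvalues of $C_N\tp C_N$ are of order $N$. In the range $N\ll T\ll N^2$ the factor can be estimated consistently. Yet by \eqref{low2}, every estimator in Corollary~\ref{cor} reports a noise covariance with $n$ eigenvalues of order at least $N^2/T$. Thus the defect that \citet{PFFZ22} found in the predictor is shared, in this range, by all invariantly identified filters and smoothers of such orders.
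\end{remark}

\section{Short records: the threshold}

When $N/T$ does not tend to zero, one may still hope for an estimate that is partly correlated with the factor. We measure this by $\|P_FP_X\|$, the largest sample canonical correlation between the estimated and the true state. Define
\begin{equation}\label{kappa}
\kappa=1+2\max_{K\in\R^{n\times n},\ |K|=1}\ \sum_{j\ge1}\big\langle K,A^jK(A^j)\tp\big\rangle,\qquad c_*=1-\frac1\kappa .
\end{equation}
Equivalently, $\kappa$ is the largest eigenvalue of $(I-A\otimes A)^{-1}+(I-A\tp\otimes A\tp)^{-1}-I$. Recall that the state variance is $I$. The choice $K=I/\sqrt n$ shows that $c_*>0$ unless $A=0$.

\begin{theorem}\label{th:none}
Assume (A)--(D) and $N/T\to c\in(c_*,\infty]$. Then $\|P_FP_X\|\to0$ in probability for every invariant estimator of bounded order.
\end{theorem}

We prove this for general covariances. For $K\in\R^{n\times n}$ let $\cM_K$ be the operator $U\mapsto UK$ on $\Mb$, and put
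\[
\kappa(\Sigma)=\max_{|K|=1}T^{-1}\tr(\Sigma\cM_K\Sigma\cM_K^*).
\]
For admissible $\Sigma$ we have $\tr\Sigma=nT$, so $K=I/\sqrt n$ gives $\kappa(\Sigma)\ge1$. Suppose that $Z$ and $Z'$ are independent, with covariances $\Sigma$ and $\Sigma'$, and that their rows are stationary with autocovariances $\rho_j$ and $\rho_j'$. Expanding $\E\langle ZK,Z'\rangle^2$ gives
\begin{equation}\label{cross}
T^{-1}\tr(\Sigma'\cM_K\Sigma\cM_K^*)=\sum_{|j|<T}\Big(1-\frac{|j|}T\Big)\big\langle K,\rho_jK(\rho'_j)\tp\big\rangle .
\end{equation}
In particular $\kappa(\Sigma_N)\to\kappa$.

\begin{proposition}\label{prop:none}
Let $\Sigma$ be admissible, $d/T\to c\in(0,1)$ and $(1-c)\limsup\kappa(\Sigma)<1$. In the $(\Sigma,d)$-model, $\|P_FP_Z\|\to0$ in probability for every subspace $F$ of bounded dimension that is a possibly randomized function of $V$.
\end{proposition}

\begin{proof}
Given $V$, draw $Z'$ from $p$ independently of $Z$. Let $O=Z(Z\tp Z)^{-1/2}$, define $O'$ likewise, and set
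\[
M=O\tp O',\qquad \Psi(M)=-\log\det(I-M\tp M).
\]
We show that $M\to0$ in probability.

Let $\ell$ be the density of $O$ with respect to the uniform law on frames in $\R^T$. Let $\bar\ell(V)$ be the average of $\ell$ over the frames in $V$. Given $Z$, the subspace $V$ is uniform among those containing $\col O$. Hence $\bar\ell$ is the density of $V$ with respect to the uniform law, and $\Prob(\bar\ell(V)<\delta)\le\delta$ for every $\delta>0$. Moreover $(V,O,O')$ has density $\ell(O)\ell(O')/\bar\ell(V)$ with respect to the law $\mu_d$ under which $V$ is uniform and $O,O'$ are independent uniform frames in $V$.

Under $\mu_d$, the matrix $M$ is distributed as an $n\times n$ corner of a uniform $d\times d$ orthogonal matrix. For $d\ge2n$ its density is $b_d\det(I-M\tp M)^{(d-2n-1)/2}$ on $\|M\|<1$ \citep[Chapter 7]{E89}. The normalizing constant $b_d$ increases with $d$. Given $M$, the pair $(O,O')$ is uniform on an orbit of the orthogonal group of $\R^T$, and this orbit does not depend on $d$. So the law of $(O,O')$ under $\mu_d$ has density
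\[
(b_d/b_T)\,e^{(T-d)\Psi(M)/2}\le e^{(T-d)\Psi(M)/2}
\]
with respect to the law of two independent uniform frames in $\R^T$.

The conditional law of $Z$ given $(O,V)$ depends only on $O$. For every measurable $\sT\subset\Mb$ and all $\epsilon,\delta>0$, it follows that
\[
\Prob(\Psi(M)\ge\epsilon)\le\delta+2\Prob(Z\notin\sT)+\delta^{-1}\E_0\big[e^{(T-d)\Psi(M)/2};\ \Psi(M)\ge\epsilon,\ Z,Z'\in\sT\big],
\]
where under $\E_0$ the matrices $Z,Z'$ are independent with law $\mathcal N(0,\Sigma)$. Lemma~\ref{lem:exp} in the appendix provides sets $\sT$ for which the last two terms tend to zero. Thus $M\to0$ in probability, and $\E|M|^2\to0$ because $M$ is bounded.

Finally, put $\Pi=\E[P_Z\mid V]$. Conditional independence gives $\E|\Pi|^2=\E\tr(P_ZP_{Z'})=\E|M|^2$. If $\dim F\le k$, then
\[
\E|P_FP_Z|^2=\E\langle P_F,\Pi\rangle\le(k\,\E|\Pi|^2)^{1/2}\to0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:none}]
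Choose $c'$ with $c_*<c'<\min(c,1)$, and put $d=\lfloor c'T\rfloor$. The first $d$ columns of $[Z,\Xi]$ span the observation of a $(\Sigma_N,d)$-model. The other columns are independent of these, so they can be regarded as randomization. Since $(1-c')\kappa<1$, Proposition~\ref{prop:none} gives $\|P_FP_Z\|\to0$. By \eqref{split}, \eqref{noise} and \eqref{var}, $\|P_Z-P_X\|\to0$ in probability.
\end{proof}

\section{Short records: attaining the threshold}

Now let $0<c<c_*$ and $\gamma=1-c$, so that $1<1/\gamma<\kappa$. We can choose $s\in(0,1)$ such that
\begin{equation}\label{s}
1+s^2(\kappa-1)<1/\gamma<1+s(\kappa-1).
\end{equation}
Put $\cH=(1-s)I+s\Sigma_x$, which is the covariance of the factor diluted by white noise. Define
\begin{equation}\label{est}
\hat X\in\arg\min\{\langle U,\cH^{-1}U\rangle:\ U\in V^n,\ |U|=1\},
\end{equation}
selected as a measurable function of $V$. This is an invariant estimator of order $n$, computed from one symmetric eigenvalue problem of size $nN$.

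\begin{theorem}\label{th:some}
Assume (A)--(D) and $N/T\to c\in(0,c_*)$. There is $\delta>0$ such that the estimator \eqref{est}, which uses $(A,Q)$ and $c$, satisfies $\|P_FP_X\|\ge\delta$ w.h.p.
\end{theorem}

The covariance $\cH$ is admissible and $\cH\ge(1-s)I$. By \eqref{cross}, $\kappa(\cH)\to1+s^2(\kappa-1)$. The first inequality in \eqref{s} therefore says that a signal with covariance $\cH$ could not be found in $V$. We use this impossibility to control $\cB:=\cH^{-1}-\gamma I$ on a purely random subspace. The second inequality in \eqref{s} will show that the true factor creates a negative direction for $\cB$.

\begin{lemma}\label{lem:pos}
There is $\delta_0>0$ such that, if $V_*$ is a uniform subspace with $\dim V_*/T\to c$, then w.h.p.\ $\langle U,\cB U\rangle\ge\delta_0|U|^2$ for all $U\in V_*^n$.
\end{lemma}

\begin{proof}
\emph{Step 1.} We claim that, for every admissible $\Sigma$ with $\gamma\limsup\kappa(\Sigma)<1$,
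\begin{equation}\label{weak}
\min\{\langle U,\Sigma^{-1}U\rangle:\ U\in V_*^n,\ |U|=1\}\ge\gamma-o_P(1).
\end{equation}
Consider the $(\Sigma,d)$-model with $V_0=V_*$ and $d=\dim V_*+n$. Let $\mu$ be the minimum of the same form over the unit sphere of the larger space $V^n$, attained at $U_*=U_*(V)$. For small fixed $\tau>0$, put $\Delta=\tau\sqrt T\,U_*$ and
\[
\sE=\{U\in V^n:\ \|U\tp U/T-I\|\le\tau,\ \ |U\tp U_*|\le\tau\sqrt T\}.
\]
By \eqref{var} and Proposition~\ref{prop:none} with $F=\col U_*$, we have $Z\in\sE$ w.h.p. For $U\in\sE$ and $|t|\le1$,
\[
\|U_t\tp U_t/T-I\|\le4\tau,\qquad |P_{U_t}\Delta|\le\frac{|U_t\tp\Delta|}{s_n(U_t)}\le\frac{2\tau^2T}{s_n(U_t)} .
\]
So the left side of \eqref{hess} is at least $\tau^2T(1-d/T-\mu-O(\tau))$. Fix $\eta>0$ and take $\tau$ small enough. On the event $\mu\le\gamma-\eta$, Lemma~\ref{lem:shift} gives $p(\sE)\le e^{-\eta\tau^2T/4}$ for large $T$. Hence
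\[
\Prob(\mu\le\gamma-\eta)\le\Prob(Z\notin\sE)+e^{-\eta\tau^2T/4}\to0,
\]
which proves \eqref{weak}.

\emph{Step 2.} We obtain a strict margin by perturbing $\cH$. Define an operator $\cK$ on $\R^{n\times n}$ by
\[
\langle K',\cK K\rangle=T^{-1}\tr(\cH\cM_K\cH\cM_{K'}^*).
\]
It is positive semidefinite, has norm $\kappa(\cH)$, and commutes with transposition. So, for large $T$, the solution of $K_0-\gamma\cK K_0=I$ is symmetric and bounded. For small $\tau>0$ put
\[
\cH_\tau=(\cH^{-1}-\tau\cM_{K_0})^{-1}=\cH+\tau\cH\cM_{K_0}\cH+O(\tau^2).
\]
Here and below the remainders are uniform in $T$. If $Z_\tau\sim\mathcal N(0,\cH_\tau)$, then
\[
S_\tau:=T^{-1}\E[Z_\tau\tp Z_\tau]=I+\tau\cK K_0+O(\tau^2).
\]
The covariance of $Z_\tau S_\tau^{-1/2}$ is admissible and differs from $\cH$ by $O(\tau)$. For small $\tau$ it therefore satisfies the hypothesis of Step 1. Applying \eqref{weak} to $US_\tau^{-1/2}\in V_*^n$ gives
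\[
\langle U,\cH_\tau^{-1}U\rangle\ge(\gamma-o_P(1))\langle U,US_\tau^{-1}\rangle,\qquad U\in V_*^n .
\]
Since $\tau K_0+\gamma S_\tau^{-1}=(\gamma+\tau)I+O(\tau^2)$, we get $\langle U,\cB U\rangle\ge(\tau-O(\tau^2)-o_P(1))|U|^2$. Fix $\tau$ small and take $\delta_0=\tau/2$.
\end{proof}

Let $V_0=\col\Xi$, and let $\cP_0$ be the projector of $\Mb$ onto $V_0^n$. When the conclusion of Lemma~\ref{lem:pos} holds for $V_0$, let $\cR$ be the inverse of $\cP_0\cB\cP_0$ on $V_0^n$, extended by zero. Otherwise set $\cR=0$. Thus $\|\cR\|\le1/\delta_0$.

\begin{lemma}\label{lem:res}
For deterministic operators $\cD$ of bounded norm, $\tr(\cR\cD)=\tr(\cH\cD)+o_P(T)$.
\end{lemma}

\begin{proof}
The statement involves only $V_0$, so we may prove it in the $(\cH,N)$-model built on $V_0$. In this proof $Z$ and $V$ refer to that model. Let $\cP$ be the projector onto $V^n$, and let $\cC=\E[Z\otimes Z\mid V]$, where $(U\otimes U')U''=\langle U',U''\rangle U$. By \eqref{var},
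\[
\tr(\cC\cD)=\E[\langle Z,\cD Z\rangle\mid V]=\tr(\cH\cD)+O_P(\sqrt T).
\]
It remains to show that $\|\cR-\cC\|_1=o_P(T)$.

The gradient on $\Mb$ of the function $f$ in Lemma~\ref{lem:post}, evaluated at $Z$, is $-\cB Z+Z\Theta$, where $\Theta=(T-N)(Z\tp Z)^{-1}-\gamma I$. For $T-N\ge2$ the function $e^f$ is continuously differentiable with Gaussian decay. Integration by parts on $V^n$ gives
\begin{equation}\label{stein}
\cP\cB\cC=\cP+\cE,\qquad \cE=\E[(Z\Theta)\otimes Z\mid V].
\end{equation}

By \eqref{var}, $|Z\Theta|^2/T\to0$ in probability. This ratio is also bounded in $L^2$. Indeed, it is at most $2T\tr(Z\tp Z)^{-1}+2|Z|^2/T$. Each diagonal entry of $(Z\tp Z)^{-1}$ is the inverse squared distance of a column from the span of the others. Because $\cH\ge(1-s)I$, that squared distance stochastically dominates $(1-s)\chi^2_{T-n+1}$. It follows that $\E\|\cE\|_1\le\E[\,|Z\Theta|\,|Z|\,]=o(T)$.

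Next, let $U_*(V)$ be a leading unit eigenvector of $\cC$, and let $F=\col U_*$. Proposition~\ref{prop:none} and the Cauchy--Schwarz inequality give
\[
\E\|\cC\|=\E\langle U_*,Z\rangle^2\le\E\big[\|P_FP_Z\|^2|Z|^2\big]=o(T).
\]

Multiply \eqref{stein} on the left by $\cR$. We have $\cR\cP=\cR$, $\cP\cC=\cC$ and, w.h.p., $\cR\cB\cP_0=\cP_0$. Therefore, w.h.p.,
\[
\cR-\cC=(\cR\cB-I)(\cP-\cP_0)\cC-\cR\cE .
\]
Since $\cP-\cP_0$ has rank $n^2$, both terms have trace norm $o_P(T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:some}]
Return to the true $Z$, which has covariance $\Sigma_N$ and is independent of $V_0$. Let $K$ attain the maximum in \eqref{kappa}, and put
\[
U=(I-\cR\cB)(ZK)\in V^n,\qquad \cD=\cM_K\Sigma_N\cM_K^* .
\]
Then $\tr\cD=T$, and $|U|^2/T$ is bounded by a constant w.h.p. Use $\cR\cB\cR=\cR$, then \eqref{var} conditionally on $V_0$, and then Lemma~\ref{lem:res}. This gives
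\[
\langle U,\cB U\rangle=\langle ZK,(\cB-\cB\cR\cB)(ZK)\rangle=\tr[(\cB-\cB\cH\cB)\cD]+o_P(T).
\]
Now $\cB-\cB\cH\cB=\gamma I-\gamma^2\cH$, and $T^{-1}\tr(\cH\cD)\to1+s(\kappa-1)$ by \eqref{cross}. So, in probability,
\[
T^{-1}\langle U,\cB U\rangle\to\gamma\big[1-\gamma(1+s(\kappa-1))\big],
\]
which is negative by \eqref{s}. Hence $\langle\hat X,\cB\hat X\rangle\le-\delta_1$ w.h.p.\ for some $\delta_1>0$.

Let $V_1=V\cap(\col Z)^\perp$. Given $Z$, this is a uniform subspace of $(\col Z)^\perp$ of dimension $N-n$. It therefore has the same law as $V_*\cap(\col Z)^\perp$, where $V_*$ is an independent uniform subspace of dimension $N$. By Lemma~\ref{lem:pos}, $\cB$ is nonnegative on $V_1^n$ w.h.p. Since $P_Z^\perp\hat X\in V_1^n$ and $|\hat X|=1$,
\[
-\delta_1\ge\langle\hat X,\cB\hat X\rangle\ge-3\|\cB\|\,|P_Z\hat X|\ge-3\|\cB\|\,\|P_ZP_F\|\qquad\text{w.h.p.}
\]
The theorem follows, because $\|\cB\|$ is bounded and $\|P_Z-P_X\|\to0$ in probability.
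\end{proof}

\section{Examples}

\begin{example}[One factor]
Let every sensor measure the same scalar factor, with pole $a\ne0$, in independent noise of unit variance. The cross-sectional average recovers the factor with error variance $1/N$ from a single sample. Here $\kappa=(1+a^2)/(1-a^2)$ and $c_*=2a^2/(1+a^2)$. For invariant estimators of bounded order, our results give the following picture.
\begin{center}
\begin{tabular}{ll}
\hline
Record length & Best possible behavior\\
\hline
$\lim T/N<1/c_*$ & orthogonal to the factor in the limit\\
$1/c_*<\lim T/N<\infty$ & correlated with the factor, but inconsistent\\
$N\ll T\ll N^2$ & consistent, but the residual is not idiosyncratic\\
$N^2=O(T)$ & consistent, with an idiosyncratic residual\\
\hline
\end{tabular}
\end{center}
The first boundary is $T=2.5N$ for $a=1/2$, and $T=50.5N$ for $a=0.1$. The last two rows also apply to the pollution monitoring model of \citet{PFFZ22}, which has $Q>0$, a nonsingular state matrix and two pervasive factors.
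\end{example}

\begin{example}[Singular state noise]
The hypothesis $Q>0$ cannot be dropped from Theorem~\ref{th:lower}. Let the state consist of the present and the previous value of a unit white noise, so that
\[
A=\begin{bmatrix}0&0\\1&0\end{bmatrix},\qquad Q=\begin{bmatrix}1&0\\0&0\end{bmatrix},
\]
and let both factors be pervasive. Take for $\hat X$ a unit minimizer over $V^2$ of
\[
q(U)=\sum_{t=2}^T(U_{t,2}-U_{t-1,1})^2 .
\]
In the coordinates \eqref{canon}, the population version of $q/T$ has eigenvalues $0,1,\dots,1,2$, up to $o(1)$. The bound \eqref{moments} remains valid when an end sample is omitted. Hence, if $N/T$ tends to a sufficiently small positive constant, the second smallest eigenvalue of $q$ on $V^2$ is at least $1/2$ w.h.p.

Every $U\in V^2$ is then within $\sqrt{2q(U)}$ of a multiple of $\hat X$. Since $X+W_0\in V^2$ and $q(X+W_0)=q(W_0)\le2|W_0|^2$, we get $\|P_F^\perp(X+W_0)\|\le2|W_0|$. By \eqref{split} and \eqref{noise}, this invariant estimator is consistent and has an idiosyncratic least squares residual, although $T$ is only proportional to $N$.
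\end{example}

\section{Conclusion}

For Gaussian DGFA models with nonsingular $A$ and $Q$, using the present output does repair canonical correlation identification, but only on records of length of order $N\|C_N\|^2$ or more. No invariant method of order at most $\min(N,T)/2$ gives an idiosyncratic residual on shorter records. For every stable reachable pair, invariant methods of bounded order lose the factor altogether once the limit of $N/T$ exceeds $c_*$, and this constant is sharp. The case $N/T\to c_*$ is not settled here. To work below these limits, an algorithm must use the sensor coordinates, as principal components do in Example~\ref{ex:pca}.

\appendix
\section{An exponential estimate for two independent trajectories}

For a matrix or an operator of norm less than one, we write
\[
\Psi(M)=-\log\det(I-M^*M)=\sum_{j\ge1}\|M\|_{2j}^{2j}/j .
\]
This function is smooth and convex on the open unit ball, and tends to infinity at its boundary.

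\begin{lemma}\label{lem:exp}
Assume the hypotheses of Proposition~\ref{prop:none}. Let $Z,Z'$ be independent with law $\mathcal N(0,\Sigma)$, and let $M=O\tp O'$ be defined as in its proof. For every $\epsilon>0$ there are sets $\sT\subset\Mb$ with $\Prob(Z\in\sT)\to1$ and
\[
\E\big[e^{(T-d)\Psi(M)/2};\ \Psi(M)\ge\epsilon,\ Z,Z'\in\sT\big]\to0 .
\]
\end{lemma}

\begin{proof}
Put $\gamma=1-c$. Fix $\bar\kappa\ge1$ such that $\gamma\bar\kappa<1$ and $\kappa(\Sigma)\le\bar\kappa$ for large $T$. Let $\cG_K=\Sigma^{1/2}\cM_K\Sigma^{1/2}$. Admissibility and the definition of $\kappa(\Sigma)$ give
\begin{equation}\label{two}
\|\cM_K\Sigma^{1/2}\|_2^2=T|K|^2,\qquad \|\cG_K\|_2^2\le\bar\kappa T|K|^2 .
\end{equation}
Both relations extend to complex $K$ by separating real and imaginary parts. Let $\sT_0=\{U:\|U\tp U/T-I\|\le T^{-1/4}\}$. By \eqref{var}, $Z\in\sT_0$ w.h.p.

\emph{Step 1: large values of $\Psi$.} For an $n\times n$ matrix $\Omega>0$, put $\cF=\cM_{\Omega^{1/2}}\Sigma^{1/2}$, so that $\cG_\Omega=\cF^*\cF$. Completing the square shows that, for every operator $\cY$,
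\[
\tr[\cG_\Omega(I+\cG_\Omega)^{-1}]=\tr[\cF^*(I+\cF\cF^*)^{-1}\cF]\ge2\tr(\cY^*\cF)-\|\cY\|_2^2-\|\cF^*\cY\|_2^2 .
\]
Take $\cY=\cM_K\Sigma^{1/2}$ with $K=\Omega^{1/2}(I+\bar\kappa\Omega)^{-1}$. By \eqref{two}, the right side is at least $T\tr[\Omega(I+\bar\kappa\Omega)^{-1}]$. Replace $\Omega$ by $u\Omega$ and integrate against $du/u$ over $(0,1)$. This gives
\begin{equation}\label{logdet}
\log\det(I+\cG_\Omega)\ge\frac T{\bar\kappa}\log\det(I+\bar\kappa\Omega)\ge\frac T{\bar\kappa}\log\det(I+\Omega).
\end{equation}

Condition on $Z'$ and put $P=P_{Z'}$. Splitting $U\Omega=PU\Omega+(I-P)U\Omega$ writes $\cG_\Omega$ as a sum $\cG'+\cG''$ of positive semidefinite operators. We have
\[
\det(I+\cG_\Omega)\le\det(I+\cG')\det(I+\cG''),\qquad \det(I+\cG')\le\det(I+\beta\Omega)^n\le\det(I+\Omega)^{n\beta}.
\]
Put $S=\frac12Z\tp(I-P)Z$ and $b=\frac12(T/\bar\kappa-n\beta)$. Then \eqref{logdet} yields
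\[
\E e^{-\tr(\Omega S)}=\det(I+\cG'')^{-1/2}\le\det(I+\Omega)^{-b}.
\]

Fix $\gamma'\in(\gamma,1/\bar\kappa)$ and let $a=\gamma'T/2$. We use the matrix gamma and beta integrals \citep[Section 1.4]{GN00}. With $d\nu=(\det\Omega)^{a-(n+1)/2}d\Omega$ on positive definite matrices, they read
\[
\int e^{-\tr(\Omega S)}d\nu=\Gamma_n(a)(\det S)^{-a},\qquad \int\det(I+\Omega)^{-b}d\nu=\frac{\Gamma_n(a)\Gamma_n(b-a)}{\Gamma_n(b)},
\]
provided that $a$ and $b-a$ exceed $(n-1)/2$. Here $\Gamma_n(a)=\pi^{n(n-1)/4}\prod_{j=0}^{n-1}\Gamma(a-j/2)$. By Stirling's formula,
\[
\E(\det S)^{-a}\le\Gamma_n(b-a)/\Gamma_n(b)=T^{-na}e^{O(T)}.
\]
Since $e^{\Psi(M)}=\det(Z\tp Z)/\det(2S)$, we obtain $\E[e^{a\Psi(M)};Z\in\sT_0]\le e^{c_3T}$ for a constant $c_3$. For a sufficiently large fixed $\Lambda>\epsilon$, therefore,
\begin{equation}\label{tail}
\E\big[e^{(T-d)\Psi(M)/2};\ \Psi(M)>\Lambda,\ Z\in\sT_0\big]\le e^{c_3T-(\gamma'-\gamma-o(1))\Lambda T/2}\to0 .
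\end{equation}

\emph{Step 2: a contraction inequality.} Factor a complex matrix as $K=K_1K_2$ with $|K_1|^2=|K_2|^2=\|K\|_1$. The first relation in \eqref{two} and the Cauchy--Schwarz inequality give $\|\cG_K\|_1\le T\|K\|_1$.

We apply complex interpolation of Schatten classes \citep[Chapter 2]{S05}. It states that a linear map with norm $m_1$ for the Schatten $1$-norms and norm $m_2$ for the Schatten $2$-norms has norm at most $m_1^{1-2/r}m_2^{2/r}$ for the Schatten $r'$-norms, where $r\ge2$ and $1/r+1/r'=1$. Hence $\|\cG_K\|_{r'}\le T(\bar\kappa/T)^{1/r}\|K\|_{r'}$.

For an operator $\cJ$ on $\Mb$, define the $n\times n$ matrix $\Phi(\cJ)$ by $\langle\Phi(\cJ),K\rangle=T^{-1}\tr(\cJ^*\cG_K)$. By duality, $\|\Phi(\cJ)\|_r^r\le(\bar\kappa/T)\|\cJ\|_r^r$ for all $r\ge2$. If $\|\cJ\|<1$, we can sum the series for $\Psi$. This shows that $\|\Phi(\cJ)\|<1$ and
\begin{equation}\label{contr}
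\Psi(\Phi(\cJ))\le(\bar\kappa/T)\,\Psi(\cJ).
\end{equation}

\emph{Step 3: moderate values of $\Psi$.} Fix $M_0$ with $\epsilon\le\Psi(M_0)\le\Lambda$, and let $K=\nabla\Psi(M_0)/(2\bar\kappa)$. Write $Z=\Sigma^{1/2}\xi$ and $Z'=\Sigma^{1/2}\xi'$. Take a singular value decomposition $\cG_K=\sum_jg_j\,e_j'\otimes e_j$. Then
\[
\langle K,Z\tp Z'\rangle=\sum_jg_j\xi_j\xi_j',\qquad \xi_j=\langle e_j,\xi\rangle,\quad \xi'_j=\langle e'_j,\xi'\rangle .
\]
Define $r_j\in[0,1)$ by $g_j=r_j/(1-r_j^2)$, and put $h_j=g_jr_j\le\beta\|K\|$. Let $\sT(M_0)$ be the set of matrices $\Sigma^{1/2}\zeta$ for which both $\sum_jh_j(\langle e_j,\zeta\rangle^2-1)$ and $\sum_jh_j(\langle e'_j,\zeta\rangle^2-1)$ are at most $T^{3/4}$. By Chebyshev's inequality, $Z\in\sT(M_0)$ w.h.p.

Since $(1+h_j)^2-g_j^2=(1-r_j^2)^{-1}$, Gaussian integration gives
\begin{align*}
\E\big[e^{\langle K,Z\tp Z'\rangle};\ Z,Z'\in\sT(M_0)\big]
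&\le e^{T^{3/4}}\prod_j\E\exp\Big\{g_j\xi_j\xi_j'-\frac{h_j}2\big(\xi_j^2+(\xi'_j)^2-2\big)\Big\}\\
&=\exp\Big\{T^{3/4}+\sum_j\big(g_jr_j+\tfrac12\log(1-r_j^2)\big)\Big\}.
\end{align*}
With $\cJ=\sum_jr_j\,e'_j\otimes e_j$, the last sum equals $T\langle\Phi(\cJ),K\rangle-\Psi(\cJ)/2$. By \eqref{contr}, the convexity of $\Psi$ and the choice of $K$, it is at most
\[
T\Big[\langle\Phi(\cJ),K\rangle-\frac{\Psi(\Phi(\cJ))}{2\bar\kappa}\Big]\le T\Big[\langle M_0,K\rangle-\frac{\Psi(M_0)}{2\bar\kappa}\Big].
\]
For $Z,Z'\in\sT_0$ we have $M-Z\tp Z'/T\to0$ uniformly. For fixed $\tau>0$ and large $T$, Markov's inequality now gives
\[
\Prob\big(|M-M_0|<\tau;\ Z,Z'\in\sT_0\cap\sT(M_0)\big)\le\exp\Big\{T^{3/4}-T\Big[\frac{\Psi(M_0)}{2\bar\kappa}-2\tau|K|\Big]\Big\}.
\]

Because $\gamma\bar\kappa<1$ and $\Psi(M_0)>0$, we can choose $\tau=\tau(M_0)$ so that
\[
\frac\gamma2\sup_{|M-M_0|<\tau}\Psi(M)<\frac{\Psi(M_0)}{2\bar\kappa}-2\tau|K| .
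\]
The contribution of this ball to the expectation in the lemma then tends to zero. Finitely many such balls cover the compact set $\{\epsilon\le\Psi\le\Lambda\}$. Let $\sT$ be the intersection of $\sT_0$ with the corresponding sets $\sT(M_0)$. Together with \eqref{tail}, this proves the lemma.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Akaike(1975)]{A75}
Akaike, H. (1975). Markovian representation of stochastic processes by canonical variables. \emph{SIAM Journal on Control}, 13, 162--173.

\bibitem[Banks et al.(2018)]{BMVVX18}
Banks, J., Moore, C., Vershynin, R., Verzelen, N., \& Xu, J. (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. \emph{IEEE Transactions on Information Theory}, 64, 4872--4894.

\bibitem[Bao et al.(2019)]{BHPZ19}
Bao, Z., Hu, J., Pan, G., \& Zhou, W. (2019). Canonical correlation coefficients of high-dimensional Gaussian vectors: finite rank case. \emph{Annals of Statistics}, 47, 612--640.

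\bibitem[Box and Tiao(1977)]{BT77}
Box, G. E. P., \& Tiao, G. C. (1977). A canonical analysis of multiple time series. \emph{Biometrika}, 64, 355--365.

\bibitem[Bykhovskaya and Gorin(2023)]{BG23}
Bykhovskaya, A., \& Gorin, V. (2023). High-dimensional canonical correlation analysis. arXiv:2306.16393, revised 2026.

\bibitem[Chamberlain and Rothschild(1983)]{CR83}
Chamberlain, G., \& Rothschild, M. (1983). Arbitrage, factor structure, and mean-variance analysis on large asset markets. \emph{Econometrica}, 51, 1281--1304.

\bibitem[Doz et al.(2011)]{DGR11}
Doz, C., Giannone, D., \& Reichlin, L. (2011). A two-step estimator for large approximate dynamic factor models based on Kalman filtering. \emph{Journal of Econometrics}, 164, 188--205.

\bibitem[Du et al.(2026)]{DHL26}
Du, H., Hu, H., \& Lepsveridze, S. (2026). Optimal spectral algorithms for correlated two-view models in high dimensions. arXiv:2605.19364.

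\bibitem[Eaton(1989)]{E89}
Eaton, M. L. (1989). \emph{Group Invariance Applications in Statistics}. Institute of Mathematical Statistics.

\bibitem[Forni and Lippi(2001)]{FL01}
Forni, M., \& Lippi, M. (2001). The generalized dynamic factor model: representation theory. \emph{Econometric Theory}, 17, 1113--1141.

\bibitem[Gupta and Nagar(2000)]{GN00}
Gupta, A. K., \& Nagar, D. K. (2000). \emph{Matrix Variate Distributions}. Chapman \& Hall/CRC.

\bibitem[Johnstone and Onatski(2020)]{JO20}
Johnstone, I. M., \& Onatski, A. (2020). Testing in high-dimensional spiked models. \emph{Annals of Statistics}, 48, 1231--1254.

\bibitem[Kapetanios and Marcellino(2009)]{KM09}
Kapetanios, G., \& Marcellino, M. (2009). A parametric estimation method for dynamic factor models of large dimensions. \emph{Journal of Time Series Analysis}, 30, 208--238.

\bibitem[Krzakala et al.(2026)]{KMP26}
Krzakala, F., Mergny, P., \& Piccolo, V. (2026). Spectral phase transitions in Gaussian multi-index models. arXiv:2608.12183.

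\bibitem[Larimore(1983)]{L83}
Larimore, W. E. (1983). System identification, reduced-order filtering and modeling via canonical variate analysis. In \emph{Proceedings of the American Control Conference}, 445--451.

\bibitem[Lindquist and Picci(2015)]{LP15}
Lindquist, A., \& Picci, G. (2015). \emph{Linear Stochastic Systems}. Springer.

\bibitem[Ma and Li(2020)]{ML20}
Ma, Z., \& Li, X. (2020). Subspace perspective on canonical correlation analysis: dimension reduction and minimax rates. \emph{Bernoulli}, 26, 432--470.

\bibitem[Mao and Wein(2021)]{MW21}
Mao, C., \& Wein, A. S. (2021). Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081.

\bibitem[Perry et al.(2016)]{PWBM16}
Perry, A., Wein, A. S., Bandeira, A. S., \& Moitra, A. (2016). Optimality and sub-optimality of PCA for spiked random matrices and synchronization. arXiv:1609.05573.

\bibitem[Picci et al.(2022)]{PFFZ22}
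Picci, G., Falconi, L., Ferrante, A., \& Zorzi, M. (2022). Hidden factor estimation in dynamic generalized factor analysis models. arXiv:2211.12789.

\bibitem[Simon(2005)]{S05}
Simon, B. (2005). \emph{Trace Ideals and Their Applications}, 2nd ed. American Mathematical Society.

\bibitem[Vershynin(2018)]{V18}
Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\bibitem[Wachter(1980)]{W80}
Wachter, K. W. (1980). The limiting empirical measure of multiple discriminant ratios. \emph{Annals of Statistics}, 8, 937--957.

\bibitem[Yang et al.(2026)]{YSL26}
Yang, X., Sen, S., \& Lu, Y. M. (2026). Sharp spectral thresholds for multi-view spiked Wigner models. arXiv:2605.19894.

\bibitem[Zhang et al.(2024)]{ZTL24}
Zhang, Y., Talebi, S., \& Li, N. (2024). Learning low-dimensional latent dynamics from high-dimensional observations: non-asymptotics and lower bounds. arXiv:2405.06089.

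\end{thebibliography}
\end{document}
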